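\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\pl}{\mathrm{pl}}
\newcommand{\Var}{\mathrm{var}}
\def\T{{\mathrm{\scriptscriptstyle T}}}

\title{A Short Proof of the Efficiency Gain in Semi-supervised\\ Logistic Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider logistic regression with a labeled sample and an unlabeled sample whose class
proportions are unknown. Zhang \& Tan (2019) showed that maximum likelihood estimation in an
exponential tilt mixture model is asymptotically at least as efficient as logistic regression
on the labeled sample alone. We give a short proof of this result. One identity for the score
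replaces their calculation of block Hessian and covariance matrices, and no profile likelihood
is differentiated. The same identity, combined with a renormalization, proves their
equivalence between nonparametric and conditional likelihood estimation. We also include their
Fisher consistency result, so that the whole account is self-contained.
\end{abstract}

\section{Introduction}

A basic question in semi-supervised classification is whether unlabeled data can be used
without making an estimator worse. Zhang \& Tan (2019), henceforth ZT, answered it for
exponential tilt mixture models (Qin 1999; Zou et al.~2002; Tan 2009). They showed that the
maximum nonparametric likelihood estimator can be computed from a three-class conditional
likelihood, that this likelihood is Fisher consistent, and that the estimator has asymptotic
variance no greater than that of supervised logistic regression. These are their
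Propositions~1--3, and we keep their numbering.

We take the variance comparison to be the main theorem. Its difficulty is that the three sample
sizes are fixed, so the conditional likelihood is not the likelihood of the data, and inverse
information is not the asymptotic variance. ZT work with a saddle-point function involving a
Lagrange multiplier. In three lemmas, they evaluate its $3\times 3$ block Hessian and gradient
covariance, eliminate two parameters by implicit differentiation, and evaluate the
cross-covariances with the supervised score.

We show that none of these calculations is needed. Let $d$ be the difference between the two
estimating functions, each multiplied by its inverse information matrix. By the usual
information identity, $d$ is orthogonal to the conditional score and to all functions of the
features. Fixing the sample sizes only subtracts from the score its within-sample mean. Our
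observation is that {\it this mean is itself a linear function of the score plus a function of
the features}. Orthogonality therefore survives, and the theorem follows from Pythagoras'
identity.

All three propositions are proved in the Supplement. The only limit theorems used are the
uniform law of large numbers and the central limit theorem.

\section{Background: logistic regression and exponential tilt model}

Let $x\in\RR^p$ be a feature vector and $y\in\{0,1\}$ a label, and let $G_k$ be the
distribution of $x$ given $y=k$. The exponential tilt model is
\begin{align}
\dd G_1=\me^{h(x)}\,\dd G_0,\qquad h(x)=\beta_0+\beta_1^\T x, \label{eq:tilt}
\end{align}
with $G_0$ otherwise unspecified. By Bayes' rule, it amounts to a logistic regression of $y$ on
$x$ with slope $\beta_1$ and intercept $\beta_0+\log\{P(y=1)/P(y=0)\}$ (Anderson 1972; Prentice
\& Pyke 1979). Given $n_1$ observations with $y=0$ and $n_2$ with $y=1$, the supervised
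estimator $\hat\beta^\ell$ of $\beta=(\beta_0,\beta_1^\T)^\T$ is obtained by fitting this
regression by maximum likelihood and subtracting $\log(n_2/n_1)$ from the intercept.

\section{Theory and methods}

The data are $\{(z_i,x_i):i=1,\ldots,N\}$, where $z_i=1$, $2$ or $3$ according as observation
$i$ has label 0, has label 1, or is unlabeled. The $z_i$ are fixed, and $n_j\ge1$ of them equal
$j$. The $x_i$ are independent, with distribution $P_j$ when $z_i=j$. Write $\eta_j=n_j/N$.

\subsection{Exponential tilt mixture model}

The exponential tilt mixture (ETM) model consists of (\ref{eq:tilt}) and
\begin{align}
\dd P_j=(1-\rho_j)\,\dd G_0+\rho_j\,\dd G_1=m_j\,\dd G_0,\qquad
m_j(x)=1-\rho_j+\rho_j\me^{h(x)}, \label{eq:ETM}
\end{align}
where $(\rho_1,\rho_2,\rho_3)=(0,1,\rho)$ and $\rho\in(0,1)$ is unknown. Let
$\theta=(\rho,\beta^\T)^\T$, and let $\nabla$ denote the gradient in $\theta$. For positive
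masses $g=(g_1,\ldots,g_N)$ on the observations, define
\begin{align*}
l(\theta,g)=\frac1N\sum_{i=1}^N\log\{m_{z_i}(x_i)g_i\},\qquad
c_j(\theta,g)=\sum_{i=1}^N m_j(x_i)g_i .
\end{align*}
Call $g$ {\it feasible} for $\theta$ if $c_1=c_2=1$, in which case also $c_3=1$. The average
profile log-likelihood $\pl(\theta)$ is the maximum of $l(\theta,g)$ over feasible $g$. The
maximum is attained by compactness, unless no $g$ is feasible, and then we set
$\pl(\theta)=-\infty$. (Pooling the masses of tied observations changes $\pl$ only by a
constant.) The maximum likelihood estimator (MLE) $\hat\theta=(\hat\rho,\hat\beta^\T)^\T$
maximizes $\pl$. Maximizers, local or global, are understood to have a finite value.

\subsection{Semi-supervised logistic regression}

Let $\tilde\alpha(\rho)=\sum_j\eta_j\rho_j$. The semi-supervised logistic regression (SLR)
model of ZT is
\begin{align}
P(z=j\,|\,x)=w_j(x)=\frac{\eta_jm_j(x)}{m(x)},\qquad
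m=\sum_{j=1}^3\eta_jm_j=1-\tilde\alpha(\rho)+\tilde\alpha(\rho)\me^{h}. \label{eq:SLR}
\end{align}
Up to a constant, its average log-likelihood is
$L(\theta)=\kappa\{\rho,h,\tilde\alpha(\rho)\}$, where
\begin{align*}
\kappa(\rho,h,\alpha)=\frac1N\sum_{i=1}^N
\log\frac{m_{z_i}(x_i)}{1-\alpha+\alpha\me^{h(x_i)}}-\log N .
\end{align*}
ZT express $\pl$ as a minimum of $\kappa$ over $\alpha$, following Tan (2009). We work directly
from the definition of $\pl$ and do not need that representation.

\begin{proposition}\label{prop:equiv}
The functions $\pl$ and $L$ have the same local maximizers and the same global maximizers.
\end{proposition}

In the next result, and only there, $h$ may be any measurable real function.

\begin{proposition}\label{prop:consistency}
Let (\ref{eq:ETM}) hold with $\rho=\rho^*\in(0,1)$ and $\dd G_1/\dd G_0=\me^{h^*}$, and let
$\kappa^*$ be the expectation of $\kappa$. For every $\rho\in(0,1)$ and every $h$,
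\begin{align*}
\inf_{\alpha\in(0,1)}\kappa^*(\rho,h,\alpha)\le\kappa^*\{\rho,h,\tilde\alpha(\rho)\}
\le\kappa^*\{\rho^*,h^*,\tilde\alpha(\rho^*)\},
\end{align*}
with equality throughout at $(\rho,h)=(\rho^*,h^*)$.
\end{proposition}

ZT state the main theorem under unspecified standard regularity conditions. Such conditions are
needed to justify Taylor expansion of the score equations, and the following are sufficient.
\begin{itemize}
\item[(C1)] The ETM model holds at $\theta^*$, with $\rho^*\in(0,1)$ and $\beta_1^*\ne0$, and
each $n_j/N$ has a positive limit as $N\to\infty$.
\item[(C2)] $G_0$ and $G_1$ have finite second moments, and $G_0$ is not concentrated on an
affine hyperplane.
\item[(C3)] $\hat\theta$ and $\hat\beta^\ell$ are consistent sequences of local or global
maximizers.
\end{itemize}
The restriction $\beta_1^*\ne0$ is implicit in ZT: without it $\rho$ is not identified, and
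their variance formula divides by zero.

\begin{proposition}[Main theorem]\label{prop:efficiency}
Under (C1)--(C3), $\sqrt N(\hat\beta-\beta^*)$ and $\sqrt N(\hat\beta^\ell-\beta^*)$ converge
in distribution to $N(0,\Sigma)$ and $N(0,\Sigma^\ell)$, where $\Sigma^\ell-\Sigma$ is
nonnegative definite.
\end{proposition}

The comparison covers the whole vector $\beta$, including the intercept. It rests on two
properties of the SLR score $s(j,x)=\nabla\log w_j(x)$.

\begin{lemma}\label{lem:key}
(i) Let $v=(-\rho(1-\rho),1,0,\ldots,0)^\T$. For all $\theta$, $j$ and $x$,
\begin{align}
\rho_j=v^\T s(j,x)+\sum_{k=1}^3\rho_kw_k(x). \label{eq:key}
\end{align}
(ii) At the true $\theta$, if $G_0$ and $G_1$ have finite means, then
$\int s(j,x)\,\dd P_j=a+b\rho_j$ for vectors $a$ and $b$ free of $j$.
\end{lemma}

Thus the within-sample mean of the score is affine in $\rho_j$, and $\rho_j$ is a linear
function of the score plus a function of $x$. This is the observation described in the
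Introduction.

\section{Related work}

{\bf Exponential tilt mixtures.} Propositions~1--3 are due to ZT, who build on Qin (1999) and
Tan (2009). Their proof of Proposition~1 combines two stationarity equations with the
multiplier $\rho(1-\rho)$. Identity (\ref{eq:key}) is a pointwise form of that combination, and
our contribution is to use it, with Lemma~\ref{lem:key}(ii), in place of their variance
calculations. Our proof of Proposition~2 is theirs in condensed notation. Tian et al.~(2023),
again starting from a saddle-point formulation, extend the variance comparison to other
sampling schemes and show equality when the labeled and unlabeled class proportions agree.

{\bf Case-control sampling.} Analyzing stratified samples through a conditional likelihood,
and checking the constraints on the nonparametric masses afterwards, goes back to Anderson
(1972) and Prentice \& Pyke (1979). We also take from this literature the auxiliary joint
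distribution of $(z,x)$ and the idea that intercept scores absorb the effect of stratification
(Carroll et al.~1995; Scott \& Wild 1997; Osius 2009). The classical models have a free
intercept for each class. Model (\ref{eq:SLR}) does not, but the single direction $v$ is enough
because $P_1$, $P_2$ and $P_3$ lie on a line.

{\bf Efficiency theory.} The information identity for estimating functions is classical
(Godambe 1960), as is the comparison of two estimators by orthogonality of their difference
(e.g., Hausman 1978). ZT also finish with a comparison of this kind. Another route is to
establish semiparametric efficiency, as Breslow et al.~(2000) and Hirose \& Lee (2012) do for
case-control and multisample models. Quan et al.~(2024) do so for the present model in another
parametrization, assuming a continuous feature density with bounded support. This gives a
broader optimality statement, but requires identifying the efficiency bound and showing that it
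is attained. Our argument uses neither tangent spaces nor a convolution theorem.

\section{Conclusion}

The efficiency comparison for semi-supervised logistic regression reduces to one fact: the
within-sample mean of the SLR score lies in the span of that score and the functions of the
features. Neither asymptotic variance has to be evaluated. It would be of interest to see which
comparisons under known class proportions or regularization admit similar proofs.

\section*{References}

{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Anderson, J.A. (1972) Separate sample logistic discrimination. \textit{Biometrika}, 59, 19--35.

Breslow, N.E., Robins, J.M. \& Wellner, J.A. (2000) On the semi-parametric efficiency of
logistic regression under case-control sampling. \textit{Bernoulli}, 6, 447--455.

Carroll, R.J., Wang, S. \& Wang, C.Y. (1995) Prospective analysis of logistic case-control
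studies. \textit{Journal of the American Statistical Association}, 90, 157--169.

Godambe, V.P. (1960) An optimum property of regular maximum likelihood estimation.
\textit{Annals of Mathematical Statistics}, 31, 1208--1211.

Hausman, J.A. (1978) Specification tests in econometrics. \textit{Econometrica}, 46,
1251--1271.

Hirose, Y. \& Lee, A. (2012) Reparametrization of the least favorable submodel in
semi-parametric multisample models. arXiv:1205.1920.

Osius, G. (2009) Asymptotic inference for semiparametric association models. \textit{Annals of
Statistics}, 37, 459--489.

Prentice, R.L. \& Pyke, R. (1979) Logistic disease incidence models and case-control studies.
\textit{Biometrika}, 66, 403--411.

Qin, J. (1999) Empirical likelihood ratio based confidence intervals for mixture proportions.
\textit{Annals of Statistics}, 27, 1368--1384.

Quan, Z., Lin, Y., Chen, K. \& Yu, W. (2024) Efficient semi-supervised inference for logistic
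regression under case-control studies. arXiv:2402.15365.

Scott, A.J. \& Wild, C.J. (1997) Fitting regression models to case-control data by maximum
likelihood. \textit{Biometrika}, 84, 57--71.

Tan, Z. (2009) A note on profile likelihood for exponential tilt mixture models.
\textit{Biometrika}, 96, 229--236.

Tian, Y., Zhang, X. \& Tan, Z. (2023) On semi-supervised estimation using exponential tilt
mixture models. arXiv:2311.08504.

Zhang, X. \& Tan, Z. (2019) Semi-supervised logistic learning based on exponential tilt mixture
models. arXiv:1906.07882.

Zou, F., Fine, J.P. \& Yandell, B.S. (2002) On empirical likelihood for a semiparametric
mixture model. \textit{Biometrika}, 89, 61--75.

}

\clearpage

\setcounter{section}{0}
\setcounter{equation}{0}
\setcounter{lemma}{0}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

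\begin{center}
{\Large\bf Supplementary Material for\\[.05in]
``A Short Proof of the Efficiency Gain in\\[.05in] Semi-supervised Logistic Learning''}
\end{center}

\section{Introduction}

In the proofs, $E$ and $\Var$ refer to an auxiliary pair $(z,x)$ such that $P(z=j)=\eta_j$ and,
given $z=j$, $x$ has the true distribution $P_j$. With $m$ and $w_j$ evaluated at the truth,
$x$ has marginal distribution $m\,\dd G_0$, and $P(z=j\,|\,x)=w_j(x)$ by Bayes' rule.

\section{Technical details}

\subsection{Proof of Lemma~\ref{lem:key}}

(i) For $j=1,2,3$,
\begin{align*}
v^\T\nabla m_j=\rho_j\me^h-\rho_j(1-\rho_j)(\me^h-1)=\rho_jm_j .
\end{align*}
Hence $v^\T\nabla\log m_j=\rho_j$ and $v^\T\nabla\log m=\sum_k\rho_kw_k$. Their difference is
$v^\T s(j,x)$.

(ii) We have $m_js(j,\cdot)=(\me^h-1)\nabla\rho_j+\rho_j\me^h\nabla h-m_j\nabla\log m$.
Integrate with respect to $G_0$. The first term gives zero because $\int\me^h\,\dd G_0=1$, and
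the other two are affine in $\rho_j$. \qed

\subsection{Proof of Proposition~\ref{prop:equiv}}

Relax feasibility to the single constraint $\sum_j\eta_jc_j=1$, that is,
$\sum_im(x_i)g_i=1$. For such $(\theta,g)$, Jensen's inequality gives
\begin{align}
l(\theta,g)-L(\theta)=\frac1N\sum_{i=1}^N\log\{Nm(x_i)g_i\}\le0, \label{eq:upper}
\end{align}
with equality exactly at $g=g^\theta$, where $g^\theta_i=1/\{Nm(x_i)\}$. In particular,
$\pl\le L$.

Any such pair can be renormalized. Replace $g$ by $g/c_1$ and $\theta$ by
\begin{align*}
T(\theta,g)=\big(\rho c_2/c_3,\ \beta_0+\log(c_1/c_2),\ \beta_1^\T\big)^\T .
\end{align*}
Because $c_3=(1-\rho)c_1+\rho c_2$, this divides each $m_j(x_i)g_i$ by $c_j$. The new masses
are therefore feasible, and by Jensen's inequality again,
\begin{align}
\pl\{T(\theta,g)\}\ge l(\theta,g)-\sum_j\eta_j\log c_j\ge l(\theta,g). \label{eq:lower}
\end{align}
The map $T$ is continuous, and $T(\theta,g)=\theta$ when $g$ is feasible for $\theta$.

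First, let $\theta$ be a local (or global) maximizer of $L$, and put
$c_j=c_j(\theta,g^\theta)$, so that $\eta_jc_j=N^{-1}\sum_iw_j(x_i)$. Then
$\sum_j\eta_j(c_j-1)=0$. Averaging (\ref{eq:key}) over the data and using $\nabla L(\theta)=0$
gives $\sum_j\eta_j\rho_j(c_j-1)=0$. Since $c_j-1$ is affine in $\rho_j$, these two equations
imply $\sum_j\eta_j(c_j-1)^2=0$. Thus $g^\theta$ is feasible and $\pl(\theta)=L(\theta)$. As
$\pl\le L$ everywhere, $\theta$ is a local (or global) maximizer of $\pl$.

Next, let $\theta$ be a local (or global) maximizer of $\pl$, with $\pl(\theta)$ attained at
$g$. Put $g_\epsilon=(1-\epsilon)g+\epsilon g^\theta$. Then $T(\theta,g_\epsilon)\to\theta$ as
$\epsilon\downarrow0$. For small $\epsilon>0$, (\ref{eq:lower}) and concavity of $l$ in $g$
give
\begin{align*}
\pl(\theta)\ge l(\theta,g_\epsilon)\ge(1-\epsilon)\,\pl(\theta)+\epsilon L(\theta).
\end{align*}
So equality holds in (\ref{eq:upper}), $g=g^\theta$, and $T(\theta,g^\theta)=\theta$. By
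(\ref{eq:lower}) and continuity,
$L(\theta')\le\pl\{T(\theta',g^{\theta'})\}\le\pl(\theta)=L(\theta)$ for all $\theta'$ near
$\theta$ (or for all $\theta'$). \qed

\subsection{Proof of Proposition~\ref{prop:consistency}}

The first inequality holds because $\tilde\alpha(\rho)\in(0,1)$. Let $w_j^*$ and $m^*$ be the
values of $w_j$ and $m$ at $(\rho^*,h^*)$. The number
$\kappa_0=\kappa^*\{\rho^*,h^*,\tilde\alpha(\rho^*)\}$ is finite, since
$-\log3\le E\log w_z^*\le0$. By Jensen's inequality,
\begin{align*}
\kappa^*\{\rho,h,\tilde\alpha(\rho)\}-\kappa_0
&=E\log(w_z/w_z^*)\le\log E\sum_jw_j(x)=0,\\
\kappa_0-\kappa^*(\rho^*,h^*,\alpha)
&=E\log\frac{1-\alpha+\alpha\me^{h^*}}{m^*}
\le\log\int(1-\alpha+\alpha\me^{h^*})\,\dd G_0=0 .
\end{align*}
The first line is the second inequality, and the second line gives equality at
$(\rho^*,h^*)$. \qed

\subsection{Proof of Proposition~\ref{prop:efficiency}}

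By Proposition~\ref{prop:equiv}, $\hat\theta$ solves $\sum_is(z_i,x_i)=0$. By definition,
$\hat\beta^\ell$ solves $\sum_it(z_i,x_i)=0$, where $t$ is the logistic score on labeled data:
\begin{align*}
t(z,x)=1\{z\le2\}\,(z-1-q)\,(1,x^\T)^\T,\qquad
q=\frac{w_2}{w_1+w_2}=\frac{\eta_2\me^h}{\eta_1+\eta_2\me^h}.
\end{align*}
For all $\theta$ and $x$,
\begin{align}
\sum_jw_j(x)s(j,x)=0,\qquad \sum_jw_j(x)t(j,x)=0. \label{eq:unbiased}
\end{align}
Below, functions are evaluated at $\theta^*$ and at the limits of the $\eta_j$. Let
$J=-E(\partial s/\partial\theta^\T)$, $H=-E(\partial t/\partial\beta^\T)$ and $K=(0,I)$, so
that $\beta=K\theta$. Differentiating the finite sums (\ref{eq:unbiased}) in $\theta$ and then
averaging over $x$ gives the information identities
\begin{align}
E(ss^\T)=J,\qquad E(ts^\T)=HK. \label{eq:info}
\end{align}
Write $\bar f=f-E(f\,|\,z)$ for a function centered within samples. We use the ordinary
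sandwich formula for several independent samples, whose conditions are checked in
Section~\ref{sec:sandwich}.

\begin{lemma}\label{lem:sandwich}
Under (C1)--(C3), $J$ and $H$ are finite and nonsingular, and the normal limits in
Proposition~\ref{prop:efficiency} hold with $\Sigma=\Var(KJ^{-1}\bar s)$ and
$\Sigma^\ell=\Var(H^{-1}\bar t\,)$.
\end{lemma}

Let $d=H^{-1}t-KJ^{-1}s$. By (\ref{eq:unbiased}) and (\ref{eq:info}),
\begin{align*}
E(d\,|\,x)=0,\qquad E(ds^\T)=K-K=0 .
\end{align*}
By Lemma~\ref{lem:key},
\begin{align*}
\bar s=s-a-b\rho_z=(I-bv^\T)s-\Big\{a+b\sum_k\rho_kw_k(x)\Big\},
\end{align*}
which is a linear function of $s$ plus a bounded function of $x$. Hence
$E(\bar d\,\bar s^\T)=E(d\,\bar s^\T)=0$. The two terms in
$H^{-1}\bar t=KJ^{-1}\bar s+\bar d$ are therefore uncorrelated, and
$\Sigma^\ell=\Sigma+\Var(\bar d\,)$. \qed

\subsection{Proof of Lemma~\ref{lem:sandwich}}\label{sec:sandwich}

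The first and second derivatives of $\log(1-r+r\me^u)$ in $(r,u)$ are bounded for $u\in\RR$ and
$r$ in a compact subset of $(0,1)$. Hence $\|s\|^2$, $\|t\|^2$ and the $\theta$-derivatives of
$s$ and $t$, all continuous in $(\theta,\eta)$, are bounded by $C(1+\|x\|^2)$ locally uniformly
in $(\theta,\eta)$. By (C2), the expectations in (\ref{eq:info}) are finite.

The matrix $H=E[1\{z\le2\}q(1-q)(1,x^\T)^\T(1,x^\T)]$ is positive definite by (C2). If
$J\xi=0$, then (\ref{eq:info}) gives $s^\T\xi=0$ almost surely and $HK\xi=0$, so only the
$\rho$-component of $\xi$ can be nonzero. That component is also zero, because
$\partial\log w_1/\partial\rho=-\eta_3(\me^h-1)/m$ vanishes only on the hyperplane
$\{h=0\}$. Thus $J$ is nonsingular.

At $\theta^*$ and with $\eta_j=n_j/N$, we have
$\sum_iE(s\,|\,z=z_i)=NE(s)=0$ by (\ref{eq:unbiased}). So
$\sum_is(z_i,x_i)=\sum_i\bar s(z_i,x_i)$ exactly. Taylor expansion of the score equation, with
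(C3) and the uniform law of large numbers in each sample, gives
\begin{align*}
\{J+o_p(1)\}\sqrt N(\hat\theta-\theta^*)=N^{-1/2}\sum_{i=1}^N\bar s(z_i,x_i).
\end{align*}
Replacing the $\eta_j$ by their limits in $\bar s$ changes the right side by a term with mean
zero and, by dominated convergence, variance tending to zero. By the central limit theorem in
each sample, the right side is then asymptotically normal with mean zero and variance
$\sum_j\eta_j\Var(s\,|\,z=j)=\Var(\bar s)$. This gives $\Sigma$. The same argument with $(t,H)$
in place of $(s,J)$ gives $\Sigma^\ell$. \qed

\end{document}
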